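# Sharp Dimension Conditions for Robust Rank Canonical Correlation Analysis of Multivariate Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust rank canonical correlation analysis (RRCCA) measures the association between right-censored vectors of dimensions $p$ and $q$. However, its consistency has been established only when $(p+q)^2\log n=o(n)$. In this paper, we show that the same method estimates the canonical correlations at the rate $[(p+q)\log\{e\min(p,q)\}/n]^{1/2}$ once $n$ exceeds a multiple of $(p+q)\log(p+q)$. No model is assumed for the survival times. For well-conditioned rank correlation matrices, a version with floored eigenvalues attains this rate at every sample size, and no estimator does better, even without censoring. Consistent estimation over this class is therefore possible if and only if the rate tends to zero. Lastly, we extend the method to correlated censoring variables.

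**Key words and phrases:** Canonical correlation analysis; Kaplan–Meier estimator; Kendall's τ correlation; Minimax rate; Right-censoring.

## 1. Introduction

Canonical correlation analysis (CCA; Hotelling, 1936) summarizes the dependence between two random vectors through their most correlated linear combinations. Its behavior in growing dimensions has been studied extensively for complete data. For example, Ma and Li (2020) derived minimax rates for Gaussian vectors, and Gao et al. (2019) gave sample size bounds under several tail conditions. Yoon et al. (2020) developed a rank-based version for latent Gaussian copulas.

For right-censored vectors, He, Zhou and Zou (2024) proposed the robust rank CCA (RRCCA), which is built on Kendall's τ with inverse probability of censoring weights. Their Theorem 1 gives consistency in the spectral norm when $p^2\log(np^2)$, $q^2\log(nq^2)$, and $pq\log(npq)$ are all $o(n)$. The total dimension $d=p+q$ must thus be of smaller order than $(n/\log n)^{1/2}$. They assume independent censoring variables, and leave the correlated case open.

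Without censoring, Han and Liu (2017) and Wegkamp and Zhao (2016) showed that a Kendall's τ matrix $S$ is estimated with spectral error of order $(\|S\|d\log d/n)^{1/2}$. Mitra and Zhang (2014) removed the logarithm for Gaussian copulas. These results do not cover the RRCCA, whose weights depend on the whole sample and whose kernel is not an outer product of sign vectors. Nor do they tell us how large a sample is necessary when no model is assumed.

In this study, we determine that sample size. Let $m=\min(p,q)$. First, we prove that the RRCCA has the rate $\{d\log(em)/n\}^{1/2}$, which allows $d$ to be nearly linear in $n$. Because the logarithm involves only the smaller dimension, this also sharpens what the distribution-free bounds above give for complete data. Next, we prove a matching minimax lower bound. Finally, we treat correlated censoring variables, and obtain consistency under arbitrary dependence among them when $d^2=o(n)$.

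The paper proceeds as follows. Section 2 recalls the RRCCA, and Section 3 describes two modifications of it. The theorems are stated in Section 4, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. A Brief Review of RRCCA

Let $\widetilde Z=(\widetilde X^{\mathrm T},\widetilde Y^{\mathrm T})^{\mathrm T}\in\mathbb R^{p+q}$ have continuous margins, and let $\widetilde Z'$ be an independent copy. Kendall's τ matrix is
$$
S=(\tau_{kl})=E\{\operatorname{sgn}(\widetilde Z-\widetilde Z')\operatorname{sgn}(\widetilde Z-\widetilde Z')^{\mathrm T}\}=\begin{pmatrix}S_{XX}&S_{XY}\\S_{YX}&S_{YY}\end{pmatrix}.
$$
Put
$$
M=S_{XX}^{-1}S_{XY}S_{YY}^{-1}S_{YX},\qquad K=S_{XX}^{-1/2}S_{XY}S_{YY}^{-1/2}.\tag{2.1}
$$
The canonical correlations $1\ge\tau_1^c\ge\dots\ge\tau_m^c$ are the singular values of $K$. Their squares are the leading eigenvalues of $M$, and the corresponding eigenvectors are the canonical vectors for $\widetilde X$.

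Coordinate $k$ is censored by $C_k\in(-\infty,\infty]$, with $G_k(t)=\Pr(C_k>t)$. Throughout, $(C_k,C_l)$ is independent of $(\widetilde Z_k,\widetilde Z_l)$ for every $k$ and $l$. For $n\ge2$ independent and identically distributed subjects, we observe $Z_k^{(i)}=\min(\widetilde Z_k^{(i)},C_k^{(i)})$ and $\delta_k^{(i)}=I(\widetilde Z_k^{(i)}\le C_k^{(i)})$.

Let $\widehat G_k$ be the Kaplan–Meier estimator of $G_k$, and let $U_n$ denote the average over ordered pairs $i\ne j$. With $0/0=0$, He et al. (2024) define
$$
\widehat a_k^{(ij)}=\frac{\delta_k^{(j)}I(Z_k^{(i)}>Z_k^{(j)})}{\widehat G_k^2(Z_k^{(j)})},\qquad \widehat\tau_{kl}=4U_n(\widehat a_k\widehat a_l)-1.\tag{2.2}
$$
The matrix $\widehat S$ has these entries off the diagonal and, being a correlation estimate, ones on the diagonal. Substituting $\widehat S$ into (2.1) gives the RRCCA estimators $\widehat M$ and $\widehat\tau_j^c$.

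## 3. Methodology

### 3.1 Eigenvalue flooring

Let $\kappa>0$ be a known lower bound for the eigenvalues of $S_{XX}$ and $S_{YY}$. In $\widehat S_{XX}$ and $\widehat S_{YY}$, raise every eigenvalue below $\kappa/2$ to $\kappa/2$, and leave $\widehat S_{XY}$ unchanged. We write $\check S$ for the result, and $\check M$ for the corresponding matrix in (2.1).

**Remark 1.** Some modification is needed when $n$ is small relative to $d\log d$. The reason is the coupon collector obstruction familiar from covariance estimation (Vershynin, 2012). Let $h_1,\dots,h_p$ be the columns of a Hadamard matrix. Let $\widetilde X=\xi h_J$ be uncensored, where $\xi$ and $J$ are independent and uniform on $(-1,1)$ and $\{1,\dots,p\}$. The sign vector of a pair of subjects is $\pm h_J$ for the subject with the larger $|\xi|$. Hence $S_{XX}=I$, but $\widehat S_{XX}$ is singular until all $p$ labels have appeared, which takes about $p\log p$ observations.

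### 3.2 Correlated censoring

Let $\mathcal E$ be a known graph on $\{1,\dots,d\}$ that joins $k$ and $l$ whenever $C_k$ and $C_l$ may be dependent. Let $g-1$ be its maximum degree. If nothing is known, we take the complete graph, so that $g=d$.

For an edge $k<l$, we estimate $G_{kl}(s,t)=\Pr(C_k>s,C_l>t)$ by the product-limit estimator of Campbell and Földes (1982),
$$
\widehat G_{kl}(s,t)=\widehat G_k(s)\,\widehat G_{l|k}(t\mid s).
$$
Here $\widehat G_{l|k}(\cdot\mid s)$ is the Kaplan–Meier estimator for $C_l$ computed from the subjects with $Z_k\ge s$. On edges, we replace $\widehat\tau_{kl}=\widehat\tau_{lk}$ with $4U_n(\widehat a_{kl})-1$, where
$$
\widehat a_{kl}^{(ij)}=\frac{\delta_k^{(j)}\delta_l^{(j)}I(Z_k^{(i)}>Z_k^{(j)},\,Z_l^{(i)}>Z_l^{(j)})}{\widehat G_{kl}^2(Z_k^{(j)},Z_l^{(j)})}.
$$
This defines $\widehat S^{\mathcal E}$ and $\widehat M^{\mathcal E}$. The empty graph gives back the RRCCA. Bivariate weights were suggested for this purpose by He et al. (2024); see Lakhal et al. (2009) for weighted estimation of a single Kendall's τ.

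## 4. Theory

We write $\|\cdot\|$ for the spectral norm. Because $M$ is not symmetric, we also use
$$
\|A\|_S=\|S_{XX}^{1/2}AS_{XX}^{-1/2}\|,
$$
the operator norm for the inner product in which $M$ is self-adjoint. For an estimator $\overline M$ of the form (2.1), let
$$
\mathcal L(\overline M)=\|\overline M-M\|_S+\max_{j\le m}|\overline\tau_j^c-\tau_j^c|.
$$
Losses are truncated at one, and are set to one if an estimated diagonal block is not positive definite.

We use the following conditions, with fixed constants $0<\kappa<1<\Lambda$, $\omega>0$, and $0<\nu\le1$.

**(C1)** $\min\{\lambda_{\min}(S_{XX}),\lambda_{\min}(S_{YY})\}\ge\kappa$ and $\|S_{XY}\|\le1/\omega$.

**(C2)** The $C_k$ are pairwise independent, and $G_k(\widetilde Z_k)\ge\nu$ almost surely for every $k$.

**(C3)** $\max(\|S_{XX}\|,\|S_{YY}\|)\le\Lambda$.

Condition (C1) is that of He et al. (2024). Condition (C3) is not needed for Theorem 1.

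**Remark 2.** He et al. (2024) assume that $C_k$ has an atom at its right endpoint $u_k$. Their argument implicitly also needs continuous margins, a common lower bound for the atoms, and $\widetilde Z_k\le u_k$. Together these imply the inequality in (C2). A support condition is unavoidable, because otherwise $\tau_{kl}$ is not identifiable (Wang and Wells, 2000). If $\widetilde Z_k$ can exceed $u_k$, replace each observation $Z_k\ge u_k$ with an uncensored value equal to $u_k$ plus an independent uniform variable on $(0,1)$. Then (C2) holds with $\nu=\min_k\Pr(C_k\ge u_k)$, and our results apply to the Kendall correlations of the variables $\min(\widetilde Z_k,u_k)$.

With $\lambda=\|S_{XX}\|\in[1,p]$, define
$$
\psi=\sqrt{\frac{d\log(em)}{n}},\qquad \varphi=\sqrt{\frac{(p+\lambda q)\log\{e\min(q,p/\lambda)\}}{n}}.
$$

**Theorem 1.** *Under Conditions (C1) and (C2), there are constants $c_0$ and $C$ such that, whenever $n\ge c_0d\log(ed)$,*
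$$
E\{1\wedge\mathcal L(\widehat M)\}\le C\psi,\tag{4.1}
$$
$$
E\{1\wedge\|\widehat M-M\|\}\le C\varphi\le C\min\left(\sqrt\lambda\,\psi,\ \sqrt{2pq/n}\right).\tag{4.2}
$$
*The constants depend only on $\kappa$ and $\nu$, except that $C$ in (4.2) also depends on $\omega$.*

The dimension conditions of He et al. (2024) imply $d\log(ed)=o(n)$ and $pq=o(n)$, so (4.2) contains their theorem. By (4.1), the canonical correlations are consistent under $d\log d=o(n)$ alone.

The canonical vectors are controlled as well. If $\widehat M\widehat v=(\widehat\tau_j^c)^2\widehat v$ and $u=S_{XX}^{1/2}\widehat v$ has unit length, then
$$
\|\{KK^{\mathrm T}-(\tau_j^c)^2I\}u\|\le\|\widehat M-M\|_S+|(\widehat\tau_j^c)^2-(\tau_j^c)^2|.
$$
Dividing the right side by the eigenvalue gap at $(\tau_j^c)^2$ bounds the sine of the angular error in the $S_{XX}$ inner product.

For well-conditioned matrices, flooring removes the sample size restriction.

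**Theorem 2.** *Under Conditions (C1)–(C3), for all $n$, $p$, and $q$,*
$$
E[1\wedge\{\mathcal L(\check M)+\|\check M-M\|\}]\le C\psi,
$$
*where $C$ depends only on $\kappa$, $\nu$, and $\Lambda$.*

The next theorem shows that these rates cannot be improved. The infima are over all estimators.

**Theorem 3.** *There is a constant $c>0$, depending only on $\kappa$, $\omega$, and $\Lambda$, such that the following hold for all $n$, $p$, and $q$, even without censoring.*

*(i) Over the distributions satisfying (C1)–(C3),*
$$
\inf_{\overline\tau}\sup E\{1\wedge|\overline\tau-\tau_1^c|\}\ge c(1\wedge\psi),\qquad \inf_{\overline M}\sup E\{1\wedge\|\overline M-M\|\}\ge c(1\wedge\psi).
$$
*The second bound also holds for $\|\cdot\|_S$.*

*(ii) Over the distributions satisfying (C1) and (C2),*
$$
\inf_{\overline M}\sup E\{1\wedge\|\overline M-M\|\}\ge c\left(1\wedge\sqrt{pm/n}\right).
$$

Thus, under (C1)–(C3), the minimax rate for $M$ and for $\tau_1^c$ is $1\wedge\psi$, and uniformly consistent estimation is possible if and only if
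$$
(p+q)\log\{e\min(p,q)\}=o(n).
$$
For $p=q$ this is $p\log p=o(n)$, which the unmodified RRCCA achieves. For bounded $q$ it is $p=o(n)$. Part (ii) explains why Theorem 1 has two rates: without (C3), the order $(pq/n)^{1/2}$ in (4.2) is optimal when $p\ge q$.

For correlated censoring, we replace (C2) with the following condition.

**(C2′)** $C_k$ and $C_l$ are independent for distinct $k,l$ not joined in $\mathcal E$. Almost surely, $G_k(\widetilde Z_k)\ge\nu$ for every $k$, and $G_{kl}(\widetilde Z_k,\widetilde Z_l)\ge\nu$ for every edge.

**Theorem 4.** *Let $\zeta(x)=\{xd\log(ed/x)/n\}^{1/2}$ for $1\le x\le d$. Under Conditions (C1) and (C2′),*
$$
E\{1\wedge\mathcal L(\widehat M^{\mathcal E})\}\le C\zeta(g),\qquad E\{1\wedge\|\widehat M^{\mathcal E}-M\|\}\le C\zeta(\max\{g,\|S\|\})\le\frac{Cd}{\sqrt n},
$$
*where $C$ depends only on $\kappa$, $\nu$, and $\omega$.*

Hence $d\log d=o(n)$ suffices for the canonical correlations when censoring is dependent within groups of bounded size. Under arbitrary dependence, $d^2=o(n)$ suffices.

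## 5. Conclusion

We have shown that the RRCCA remains consistent in dimensions nearly linear in $n$, and we have found the exact condition for consistent estimation in the well-conditioned case. Under (C2), censoring affects the minimax rate only through its constant.

Several questions remain. Without (C3), our bounds for the canonical correlations are shown to match only when $n\ge c_0d\log(ed)$, and those for the spectral norm only when also $p\ge q$. We do not claim optimality for individual canonical vectors. We also do not know whether the dependence on $g$ in Theorem 4 is necessary.

## A. Appendix

The letters $C$ and $c$ denote positive constants that may change between lines. Let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm and $\mathbf 1$ the vector of ones. Define $a_k$ and $a_{kl}$ like $\widehat a_k$ and $\widehat a_{kl}$, but with the true censoring survival functions; they lie in $[0,\nu^{-2}]$. Put
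$$
b=2a-\mathbf 1,\qquad \widehat b=2\widehat a-\mathbf 1,\qquad \varepsilon=\widehat b-b,\qquad W=\operatorname{diag}(S_{XX},S_{YY}).
$$
Inside an expectation, an omitted pair index is $(1,2)$. Because $\|K\|\le1$, we have $S\preceq2W$.

We use two elementary facts. The function $\log(ex)/x$ decreases on $[1,\infty)$. Also, for vectors $x$ and $y$ indexed by pairs, the Cauchy–Schwarz inequality gives
$$
E\|U_n(xy^{\mathrm T})\|\le\{E\|U_n(xx^{\mathrm T})\|\}^{1/2}\{EU_n\|y\|^2\}^{1/2}.\tag{A.1}
$$

**Lemma 1** (Tropp (2015), Theorem 6.1.1 and Corollary 7.3.2). *Let $B$ be a sum of independent, centered $d_1\times d_2$ matrices, each of norm at most $L$. Let $V_1\succeq EBB^{\mathrm T}$, $V_2\succeq EB^{\mathrm T}B$, $v=\max(\|V_1\|,\|V_2\|)$, and $D=(\operatorname{tr}V_1+\operatorname{tr}V_2)/v$. Then*
$$
\Pr(\|B\|\ge t)\le(d_1+d_2)\exp\left(\frac{-t^2/2}{v+Lt/3}\right),\qquad E\|B\|\le C\left\{\sqrt{v\log(1+D)}+L\log(1+D)\right\}.
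$$

The next lemma transfers these bounds to U-statistics by the averaging device of Hoeffding (1963). Han and Liu (2017) and Wegkamp and Zhao (2016) take this route for uncensored data.

**Lemma 2.** *Let $x^{(ij)}$ and $y^{(ij)}$ be fixed vector-valued functions of subjects $i$ and $j$, with $\|x\|^2\le\alpha$ and $\|y\|^2\le\beta$. Suppose that $v>0$ and $r\ge1$ satisfy*
$$
\alpha\|Eyy^{\mathrm T}\|\le v,\qquad \beta\|Exx^{\mathrm T}\|\le v,\qquad E(\|x\|^2\|y\|^2)\le rv.
$$
*Then $T=(U_n-E)xy^{\mathrm T}$ satisfies*
$$
E\|T\|\le C\left\{\sqrt{v\log(er)/n}+\sqrt{\alpha\beta}\,\log(er)/n\right\}.
$$
*If also $x,y\in\mathbb R^d$ and $\alpha,\beta,v\le c_1d$, then $\Pr(\|T\|>1/4)\le Cd/n$ for $n\ge c_0d\log(ed)$, where $c_0$ and $C$ depend only on $c_1$.*

*Proof of Lemma 2.* Let $N=\lfloor n/2\rfloor$, and let $B$ be the centered average of $xy^{\mathrm T}$ over the pairs $(1,2),\dots,(2N-1,2N)$. Averaging $B$ over all permutations of the subjects gives $T$. Hence $Ef(T)\le Ef(B)$ for convex $f$.

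The summands of $B$ have norm at most $2\sqrt{\alpha\beta}/N$. Both $EBB^{\mathrm T}$ and $EB^{\mathrm T}B$ have norm at most $v/N$ and trace at most $rv/N$. Raise the largest eigenvalue of the former to $v/N$. Then Lemma 1 applies with $D\le2r+1$, which proves the first claim.

For the second claim, Lemma 1 gives $\Pr(\|B\|\ge t)\le2d\exp(-cnt/d)$ for $t\ge1/8$. Therefore
$$
\Pr(\|T\|>1/4)\le8E(\|B\|-1/8)_+\le\frac{Cd^2}{n}\exp\left(-\frac{cn}{8d}\right)\le\frac{Cd}{n}
$$
when $c_0\ge8/c$. □

The following lemma controls the Kaplan–Meier weights even when few subjects remain at risk.

**Lemma 3.** *Consider finitely many subjects with fixed failure times $z_i$ and independent censoring times with common survival function $G$. Assume that no $z_i$ is an atom of the censoring distribution. Fix $t$ with $G(t)\ge\nu$. Add $h\in\{1,2\}$ subjects who are at risk and not censored throughout $(-\infty,t]$, and let $\widehat G$ be the Kaplan–Meier estimator from all subjects. Put $L=G(t)/\widehat G(t)$ and $N=\#\{i:z_i>t\}$. For every positive integer $u$,*
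$$
|EL^u-1|\le C/(N+1),
$$
*where $C$ depends only on $u$ and $\nu$.*

*Proof of Lemma 3.* Let $t_1<\dots<t_J=t$ list $t$ and the distinct $z_i<t$. Put $t_0=-\infty$ and $\rho_j=G(t_j)/G(t_{j-1})$. Then $\rho_j\ge\nu$ and $\sum_j(1-\rho_j)\le\log(1/\nu)$.

Among the original subjects with $z_i\ge t_j$, let $y_j$ and $B_j$ count those whose censoring times exceed $t_{j-1}$ and $t_j$, respectively. The Kaplan–Meier factors over $(t_{j-1},t_j]$ telescope to $(B_j+h)/(y_j+h)$. Thus $L=L_J$, where
$$
L_j=\prod_{i\le j}x_i^{-1},\qquad x_j=\frac{B_j+h}{\rho_j(y_j+h)}.
$$
Let $\mathcal F_j$ record which censoring times exceed each of $t_1,\dots,t_j$. Given $\mathcal F_{j-1}$, the count $B_j$ is $\mathrm{Bin}(y_j,\rho_j)$.

Consider one step conditionally, and drop the index. For an integer $v\ge0$ and $B'\sim\mathrm{Bin}(y+v,\rho)$,
$$
x^{-v}\le v!\prod_{i=1}^v\frac{\rho(y+i)}{B+i},\qquad \Pr(B=s)\prod_{i=1}^v\frac{\rho(y+i)}{s+i}=\Pr(B'=s+v).\tag{A.2}
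$$
It follows that
$$
E\{(x-1)^2x^{-v}\}\le v!\,\frac{(y+v)\rho(1-\rho)+(h-v)^2(1-\rho)^2}{\rho^2(y+h)^2}\le\frac{C(1-\rho)}{y+1}.
$$
Moreover, $E(x-1)=h(1-\rho)/\{\rho(y+h)\}$, and for all $x>0$,
$$
|x^{-u}-1+u(x-1)|\le C(x-1)^2(1+x^{-u}).
$$
Taking $v=0$ and $v=u$, we obtain
$$
|E(x_j^{-u}\mid\mathcal F_{j-1})-1|\le C(1-\rho_j)/(y_j+1).
$$
Iterating this bound, with $2u$ in place of $u$, shows that $EL_j^{2u}\le C$ for all $j$.

Every $y_j$ is at least the number $y^*$ of original subjects whose failure and censoring times both exceed $t$. Because $y^*\sim\mathrm{Bin}(N,G(t))$, the identity in (A.2) with $v=2$ gives $E(y^*+1)^{-2}\le2\{\nu(N+1)\}^{-2}$. By telescoping and the Cauchy–Schwarz inequality,
$$
|EL^u-1|\le C\sum_j(1-\rho_j)E\frac{L_{j-1}^u}{y^*+1}\le\frac{C}{N+1}.\qquad\square
$$

Lemmas 4–6 assume (C2′), which includes (C2) as the case $g=1$.

**Lemma 4.** *Let $\mu_k=E(\varepsilon_k\mid\widetilde Z_k^{(1)},\dots,\widetilde Z_k^{(n)})$. For every coordinate $k$ and every edge $k<l$,*
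$$
E\varepsilon_k^2\le C/n,\qquad E\mu_k^2\le C\log(en)/n^2,\qquad E(\widehat a_{kl}-a_{kl})^2\le C/n.
$$

*Proof of Lemma 4.* Condition on all failure times in coordinate $k$ and on $C_k^{(1)},C_k^{(2)}$. Put $t=\widetilde Z_k^{(2)}$, $I_1=I(\widetilde Z_k^{(1)}>t)$, and $R=\#\{i:\widetilde Z_k^{(i)}>t\}$. By continuity, almost surely no failure time is a censoring atom.

If $a_k=0$, then $\varepsilon_k=0$. Otherwise $I_1=1$ and $\varepsilon_k=2a_k(L^2-1)$, and Lemma 3 applies with $h=2$ and $N+1=R$. Using $u=2$ and $u=4$, we get
$$
E\varepsilon_k^2\le CE(I_1/R),\qquad E\mu_k^2\le CE(I_1/R^2).
$$
Exchangeability gives $E(I_1\mid R)=R/(n-1)$, and $R$ is uniform on $\{0,\dots,n-1\}$. The first two bounds follow.

For an edge, condition in the same way in both coordinates, and put $(s,t)=(\widetilde Z_k^{(2)},\widetilde Z_l^{(2)})$. Define $f(x_1,x_2)=x_1$ if $x_1<s$, and $f(x_1,x_2)=s+e^{x_2}$ otherwise. Regard $f(\widetilde Z_k,\widetilde Z_l)$ and $f(C_k,C_l)$ as univariate failure and censoring times. At the point $s+e^t$, their censoring survival function is almost surely $G_{kl}(s,t)$, and its Kaplan–Meier estimator is $\widehat G_{kl}(s,t)$.

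Lemma 3 therefore applies again, with $I_1$ and $R$ now referring to subjects who exceed subject 2 in both coordinates. The identity $E(I_1\mid R)=R/(n-1)$ still holds, and gives the last bound. □

Estimating the weights has a useful side effect: the average of $\widehat b_k$ is of order $n^{-1}$, rather than $n^{-1/2}$. The proof uses the representation of the Kaplan–Meier estimator as a weighted average (Satten and Datta, 2001).

**Lemma 5.** *For every $k$, $E(U_n\widehat b_k)^2\le C/n^2$.*

*Proof of Lemma 5.* Drop $k$, and put $w_j=\delta^{(j)}/\{n\widehat G(Z^{(j)})\}$ and $V=\sum_jw_j^2$. Almost surely, no failure time is tied with another failure or censoring time. Up to the last observed failure, define
$$
F(t)=\#\{i:Z^{(i)}>t\}/\{n\widehat G(t)\}.
$$
This function starts at one, is unchanged at censoring times, and drops by $w_j$ at an observed failure $Z^{(j)}$. Let $F_*$ be its final value, with $F_*=1$ if no failure is observed.

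At an observed failure, $\sum_{i\ne j}\widehat a^{(ij)}=n^2w_jF(Z^{(j)})$, and
$$
2w_jF(Z^{(j)})=F^2(Z^{(j)}-)-F^2(Z^{(j)})-w_j^2.
$$
Summing over the observed failures gives the exact identity
$$
U_n\widehat b=\frac1{n-1}-\frac n{n-1}(V+F_*^2).\tag{A.3}
$$
Lemma 3 with $h=1$ yields $Ew_j^8\le Cn^{-8}$. Hence $EV^4\le n^3\sum_jEw_j^8\le Cn^{-4}$.

Let $J$ count the subjects whose failure times exceed every observed failure time. If $J\ge s$, the $s$ subjects with the largest failure times are all censored, so $\Pr(J\ge s)\le(1-\nu)^s$. If $j$ is the last observed failure, then $F_*\le Jw_j$; if there is none, then $F_*=J/n$. Thus $F_*^2\le J^2(V+n^{-2})$, and the Cauchy–Schwarz inequality gives $EF_*^4\le Cn^{-2}$. The claim follows from (A.3). □

**Lemma 6.** *If $n\ge d$, then $\|Ebb^{\mathrm T}-S\|\le Cg$, and*
$$
\widehat S^{\mathcal E}-S=(U_n-E)bb^{\mathrm T}+U_n(\varepsilon b^{\mathrm T}+b\varepsilon^{\mathrm T})+R,\qquad E\|R\|_{\mathrm F}\le C\sqrt{gd/n}.\tag{A.4}
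$$

*Proof of Lemma 6.* Let $\Pi$ retain the entries of a matrix on the diagonal and on $\mathcal E$, and set the others to zero. Conditioning on the failure times gives $Ea_k=1/2$. It also gives $4E(a_ka_l)-1=\tau_{kl}$ for distinct unjoined coordinates, and $4Ea_{kl}-1=\tau_{kl}$ on edges. Hence $\Gamma=Ebb^{\mathrm T}$ satisfies $\Gamma-S=\Pi(\Gamma-S)$. This symmetric matrix has bounded entries, with at most $g$ nonzero in each row, which proves the first claim.

Let $\widehat S^0=4U_n(\widehat a\widehat a^{\mathrm T})-\mathbf 1\mathbf 1^{\mathrm T}$. Substituting $2\widehat a=b+\varepsilon+\mathbf 1$ gives $\widehat S^0-\Gamma=T+T'$, where $T$ is the sum of the first two terms on the right of (A.4), and
$$
T'=U_n(\varepsilon\varepsilon^{\mathrm T})+\mathbf 1(U_n\widehat b)^{\mathrm T}+(U_n\widehat b)\mathbf 1^{\mathrm T}.
$$
By Lemmas 4 and 5, $E\|T'\|_{\mathrm F}\le Cd/n$. Because $\widehat S^{\mathcal E}$ and $\widehat S^0$ agree on the entries that $\Pi$ discards,
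$$
R=(T'-\Pi T')-\Pi T+\Pi(\widehat S^{\mathcal E}-S).
$$
The last two matrices have at most $gd$ nonzero entries. Each entry has second moment at most $C/n$, by Lemma 4 and the variance bound for U-statistics with bounded kernels. This proves (A.4). □

Put $x=W^{-1/2}b$, $z=W^{-1/2}\varepsilon$, and $\Delta=W^{-1/2}(\widehat S^{\mathcal E}-S)W^{-1/2}$. Under (C1), Lemmas 4 and 6 give
$$
\Delta=(U_n-E)xx^{\mathrm T}+U_n(zx^{\mathrm T})+U_n(xz^{\mathrm T})+R',\tag{A.5}
$$
where $\|x\|^2\le Cd$, $\|Exx^{\mathrm T}\|\le Cg$, $E\|z\|^2\le Cd/n$, and $E\|R'\|\le C\sqrt{gd/n}$.

We also compare the two rates. Let $r_0=\min(q,p/\lambda)\in[1,m]$. Then $pq/r_0\le p+\lambda q\le2pq/r_0$ and $d\le2pq/m$. The monotonicity of $\log(ex)/x$ gives
$$
\psi^2/2\le\varphi^2\le\min(\lambda\psi^2,\,2pq/n).\tag{A.6}
$$

**Lemma 7.** *Under (C1) and (C2), the following hold with constants depending only on $\kappa$ and $\nu$.*

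*(a) If $\psi\le1$, then $E\|\Delta Q\|\le C\psi\|Q\|$ for every nonrandom $Q$ of rank at most $m$.*

*(b) If $n\ge c_0d\log(ed)$, with $c_0\ge1$ sufficiently large, then*
$$
\Pr(\|\Delta\|>1/2)\le C\sqrt{d/n},\qquad E\|\Delta_{YX}S_{XX}^{1/2}\|\le C\varphi.
$$

*Proof of Lemma 7.* In both parts, $n\ge d$. Lemma 2, with $y=x$, $v=Cd$, and $r=d$, gives
$$
E\|U_n(xx^{\mathrm T})\|\le C\{1+d\log(ed)/n\}.\tag{A.7}
$$

(a) Let $\|Q\|=1$ and $y=Q^{\mathrm T}x$, so that $E\|y\|^2\le Cm$. Lemma 2, with $v=Cd$ and $r=m$, gives $E\|(U_n-E)xy^{\mathrm T}\|\le C\psi$. In particular, $E\|U_n(yy^{\mathrm T})\|\le C$, and (A.1) yields $E\|U_n(zy^{\mathrm T})\|\le C\sqrt{d/n}$.

It remains to bound $U_n(xz^{\mathrm T})Q$. For $k\ne l$, the variables $\varepsilon_k$ and $\varepsilon_l$ are conditionally independent given the failure times in these two coordinates. Their conditional means are $\mu_k$ and $\mu_l$. Thus $E\varepsilon\varepsilon^{\mathrm T}-E\mu\mu^{\mathrm T}$ is diagonal, with entries in $[0,C/n]$. By Lemma 4,
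$$
E\|Q^{\mathrm T}z\|^2\le C\{m/n+d\log(en)/n^2\}.
$$
Combining this with (A.1) and (A.7),
$$
\{E\|U_n(xz^{\mathrm T})Q\|\}^2\le C\left\{1+\frac{d\log(ed)}n\right\}\left\{\frac mn+\frac{d\log(en)}{n^2}\right\}\le C\psi^2.
$$
The last step uses $d\le n$, $m\log(ed)\le d\log(em)$, and $\log^2(en)\le Cn$. Part (a) now follows from (A.5).

(b) The right side of (A.7) is now bounded. By (A.1), the last three terms of (A.5) have expected norm at most $C\sqrt{d/n}$. Markov's inequality and the second part of Lemma 2 give the probability bound.

Next, $\Delta_{YX}S_{XX}^{1/2}=S_{YY}^{-1/2}(\widehat S_{YX}-S_{YX})$. By (A.4), this equals
$$
(U_n-E)x_Yb_X^{\mathrm T}+U_n(z_Yb_X^{\mathrm T})+U_n(x_Y\varepsilon_X^{\mathrm T})+S_{YY}^{-1/2}R_{YX}.
$$
For the first term, apply Lemma 2 with $\alpha=Cq$, $\beta=Cp$, $v=C(p+\lambda q)$, and $r=r_0$. Its expected norm is at most $C(\varphi+\psi^2)\le C\varphi$.

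We have $E\|U_n(b_Xb_X^{\mathrm T})\|\le C\lambda$ by (A.7). By (A.1) and Lemmas 4 and 6, the other three terms have expected norms at most $C\sqrt{\lambda q/n}$, $C\sqrt{p/n}$, and $C\sqrt{d/n}$. Each is at most $C\varphi$. □

The last lemma shows that only a few products of rank at most $m$ enter the estimation error.

**Lemma 8.** *Assume (C1). Let $\overline S$ be symmetric, let $\overline M$ be formed from it as in (2.1), and put $\overline\Delta=W^{-1/2}(\overline S-S)W^{-1/2}$. Suppose that $H_X=I+\overline\Delta_{XX}$ and $H_Y=I+\overline\Delta_{YY}$ have all eigenvalues at least $c_1>0$, and that*
$$
\eta=\|\overline\Delta_{XY}\|+\|\overline\Delta_{XX}K\|+\|\overline\Delta_{YY}K^{\mathrm T}\|\le1.
$$
*With $F=S_{YY}^{-1/2}S_{YX}$, and $C$ depending only on $c_1$ and $\kappa$,*
$$
\mathcal L(\overline M)\le C\eta,\qquad \|\overline M-M\|\le C\left(\eta\|F\|+\|\overline\Delta_{YY}F\|+\|\overline\Delta_{YX}S_{XX}^{1/2}\|\right).
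$$

*Proof of Lemma 8.* Let $D_1=H_X^{-1}(\overline\Delta_{XY}-\overline\Delta_{XX}K)$ and $D_2=H_Y^{-1}(\overline\Delta_{YX}-\overline\Delta_{YY}K^{\mathrm T})$. Both have norm at most $\eta/c_1$, and $S_{XX}^{1/2}\overline MS_{XX}^{-1/2}=(K+D_1)(K^{\mathrm T}+D_2)$. Hence
$$
S_{XX}^{1/2}(\overline M-M)S_{XX}^{-1/2}=D_1K^{\mathrm T}+(K+D_1)D_2.
$$
This gives $\|\overline M-M\|_S\le C\eta$. It also gives the second inequality, because $K^{\mathrm T}S_{XX}^{1/2}=F$.

The $\overline\tau_j^c$ are the singular values of $\overline K=H_X^{-1/2}(K+\overline\Delta_{XY})H_Y^{-1/2}$, and
$$
\overline K-K=H_X^{-1/2}\overline\Delta_{XY}H_Y^{-1/2}+(H_X^{-1/2}-I)KH_Y^{-1/2}+K(H_Y^{-1/2}-I).
$$
For positive definite $H$, we have $H^{-1/2}-I=-(H+H^{1/2})^{-1}(H-I)$, and the two factors commute. Thus $\|\overline K-K\|\le C\eta$, and Weyl's inequality completes the proof. □

We can now prove the four theorems.

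*Proof of Theorem 1.* Take $\overline S=\widehat S$ in Lemma 8. Each of $\Delta_{XX}K$, $\Delta_{YY}K^{\mathrm T}$, and $\Delta_{YY}F$ is a submatrix of $\Delta Q$ for a nonrandom $Q$ of rank at most $m$. So is $\Delta_{XY}$ or its transpose. Lemma 7(a) gives
$$
E\eta\le C\psi,\qquad E\|\Delta_{YY}F\|\le C\psi\|F\|,
$$
where $\|F\|\le\kappa^{-1/2}/\omega$. By Lemma 7(b) and Markov's inequality, the event $\{\|\Delta\|\le1/2,\ \eta\le1\}$ fails with probability at most $C\psi$. On this event, Lemma 8 applies with $c_1=1/2$, which proves (4.1). Together with Lemma 7(b) and (A.6), it also proves (4.2). □

*Proof of Theorem 2.* We may assume $\psi\le1$. Write $A=S_{XX}$ and $\widehat A=\widehat S_{XX}$. By Lemma 7(a) and (C3),
$$
E\|(\widehat A-A)V\|\le C\psi\|V\|\tag{A.8}
$$
for every nonrandom $V$ of rank at most $m$.

Let $P$ project onto the eigenvectors of $\widehat A$ with eigenvalues below $\kappa/2$. We use the integral solution of Sylvester's equation (Bhatia, 1997, Section VII.2). The matrix $Pe^{t\widehat A}e^{-tA}V$ has norm at most $e^{-t\kappa/2}\|V\|$. Integrating its derivative gives
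$$
PV=\int_0^\infty Pe^{t\widehat A}(A-\widehat A)e^{-tA}V\,dt.
$$
Applying (A.8) to the nonrandom matrix $e^{-tA}V$, we obtain
$$
E\|PV\|\le C\psi\|V\|\int_0^\infty e^{-t\kappa/2}dt\le C\psi\|V\|.
$$
Now
$$
(\check S_{XX}-\widehat A)V=P(\kappa I/2-A)V+P(A-\widehat A)V,
$$
and $(\kappa I/2-A)V$ is nonrandom, with rank at most $m$ and norm at most $\Lambda\|V\|$. Hence (A.8) also holds with $\check S_{XX}$ in place of $\widehat A$. The same argument applies to the $Y$ block.

For $\overline S=\check S$, it follows that $E\eta\le C\psi$. Lemma 8 applies on $\{\eta\le1\}$ with $c_1=\kappa/(2\Lambda)$, and Markov's inequality handles the complement. Finally, $\|\check M-M\|\le(\Lambda/\kappa)^{1/2}\|\check M-M\|_S$. □

*Proof of Theorem 3.* We take $C_k=\infty$ for all $k$. Coordinates not specified below are independent uniform variables; they add only identity blocks to $S$. A Gaussian pair with correlation $\rho$ has Kendall correlation $\gamma(\rho)=(2/\pi)\arcsin\rho$, and $2\rho/\pi\le\gamma(\rho)\le\rho$ on $[0,1]$.

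(i) We describe the construction for $p\ge q$; otherwise, interchange the blocks. Let $p_0$ be the largest power of two not exceeding $p$, and let $m_0=\min(m,p_0)$. Let $H=(h_1,\dots,h_{m_0})$ consist of columns of a Hadamard matrix of order $p_0$. Fix $\theta\in(0,1/2]$ such that $(1-\theta)^2\ge\kappa$, $1+2\theta\le\Lambda$, and $\theta\le1/\omega$.

Given weights $0\le w_j\le\theta/p_0$ with sum $w\le\theta$, generate $(\widetilde X,\widetilde Y)\in\mathbb R^{p_0+m_0}$ as follows.

- *Type 0*, with probability $1-w$. Draw jointly Gaussian standard vectors with cross-covariance $\theta H/\sqrt{p_0}$. Transform each coordinate increasingly to be uniform on $(-1,1)$.
- *Type $j$*, with probability $w_j$. Set $\widetilde X=\xi h_j$, with $\xi$ uniform on $(-2,-1)\cup(1,2)$. Draw $\widetilde Y$ independently and uniformly from $(-1,1)^{m_0}$.

In every type, $\widetilde Y$ is uniform on the cube. If two subjects are not both of type 0, the one with the larger $\|\widetilde X\|_\infty$ determines their $X$ sign vector. This vector is $\pm h_j$ with probability $(2-w)w_j$, and its overall sign is symmetric and independent of the $Y$ values. Writing $\gamma_0=\gamma(\theta/\sqrt{p_0})$, we get
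$$
S_{XX}=(1-w)^2I+(2-w)\sum_jw_jh_jh_j^{\mathrm T},\qquad S_{XY}=(1-w)^2\gamma_0H,\qquad S_{YY}=I.
$$
Conditions (C1)–(C3) hold. The matrix $K^{\mathrm T}K$ is diagonal, and its entries $\sigma_j^2$ satisfy
$$
\sigma_j^{-2}=\frac{(1-w)^{-2}+\{(1-w)^{-3}+(1-w)^{-4}\}p_0w_j}{\gamma_0^2p_0}.\tag{A.9}
$$

Let $P_0$ have all weights equal to $\theta/p_0$. Let $P_j$ lower the $j$th weight to $(1-t)\theta/p_0$, where
$$
t=\tfrac14\min\left\{1,\sqrt{p_0\log(em_0)/n}\right\}\ge c(1\wedge\psi).
$$
Under $P_0$, all $\sigma_j$ are equal and at least $c$. The right side of (A.9) increases with $w$, and $\gamma_0^2p_0\le\theta^2$. Passing to $P_j$ therefore lowers $\sigma_j^{-2}$ by at least $2t/\theta$. Hence
$$
\tau_1^c(P_j)-\tau_1^c(P_0)\ge ct.
$$
In the norm $\|\cdot\|_S$ of $P_0$, the matrix $M(P_0)$ has norm $\tau_1^c(P_0)^2$. In the same norm, $M(P_j)$ has norm at least its spectral radius $\tau_1^c(P_j)^2$. All the norms involved are equivalent under (C3), so $\|M(P_j)-M(P_0)\|\ge ct$.

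Let $\ell_j=dP_j/dP_0$, which depends only on the type. Direct calculation gives
$$
E_0(\ell_j\ell_k)=1+I(j=k)\frac{t^2\theta}{p_0}+\frac{t^2\theta^2}{p_0^2(1-w)},
$$
where $w$ is the total weight under $P_0$. The $\chi^2$ divergence of $m_0^{-1}\sum_jP_j^n$ from $P_0^n$ thus satisfies
$$
1+\chi^2\le e^{nt^2/p_0^2}\left(1+\frac{e^{nt^2/p_0}-1}{m_0}\right)\le e^{1/16}\left(1+\frac e{16}\right)<2.
$$
Here we used $\log(em_0)\le p_0$ and $(em_0)^{1/16}-1\le em_0/16$. The total variation distance is therefore at most $1/2$.

Given an estimator, reject $P_0$ when its distance from the null value is at least half the separation found above. The two error probabilities of this test sum to at least $1/2$. Hence, under one of $P_0,\dots,P_{m_0}$, the estimation error is at least $ct$ with probability at least $1/4$. This proves (i).

(ii) The case $p=1$ follows from (i). Otherwise, let $k=\lfloor p/2\rfloor$ and $s=\min(q,k)$, so that $ks\ge pm/9$. Fix $\theta\in(0,1/4]$ with $1-\theta^2\ge\kappa$ and $2\theta\le1/\omega$. Let $t=c_2\min\{n^{-1/2},(ks)^{-1/2}\}$, where $c_2\le1/4$.

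For $\sigma\in\{-1,1\}^s$, let $(X',\xi)\in\mathbb R^{s+1}$ and $\widetilde Y\in\mathbb R^s$ be jointly Gaussian standard vectors with
$$
\operatorname{Cov}(X',\widetilde Y)=\theta I,\qquad \operatorname{Cov}(\xi,\widetilde Y)=t\sigma^{\mathrm T}.
$$
Their joint covariance has eigenvalues in $[1/2,3/2]$. Let $X''=\theta\xi\mathbf 1+(1-\theta^2)^{1/2}N\in\mathbb R^k$, where $N$ is an independent standard Gaussian vector. Set $\widetilde X=(X',X'')$. Then $S_{YY}=I$, $S_{X'X'}=I$, $S_{X'X''}=0$, $S_{X''X''}\succeq(1-\theta^2)I$, and
$$
S_{X'Y}=\gamma(\theta)I,\qquad S_{X''Y}=\gamma(\theta t)\mathbf 1\sigma^{\mathrm T}.
$$
Thus (C1) holds. The $(X',X'')$ block of $M$ is $\beta\sigma\mathbf 1^{\mathrm T}$, where $\beta=\gamma(\theta)\gamma(\theta t)\ge ct$.

Changing one sign of $\sigma$ changes the covariance of $(X',\xi,\widetilde Y)$ by $\sqrt8\,t$ in Frobenius norm. The Kullback–Leibler divergence between the two sample distributions is then at most $Cnt^2$. For small $c_2$, their total variation distance is at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the number $D$ of wrong signs of any estimator of $\sigma$ satisfies $\max_\sigma ED\ge s/4$.

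Estimate $\sigma$ by the signs of $\overline M_{X'X''}\mathbf 1$. Then $\|\overline M-M\|\ge\beta\sqrt{kD}$. Because $D\le s$ and $\beta\sqrt{ks}\le1$,
$$
\max_\sigma E\{1\wedge\|\overline M-M\|\}\ge\beta\sqrt{ks}\,\max_\sigma\frac{ED}{s}\ge c\left(1\wedge\sqrt{pm/n}\right).\qquad\square
$$

*Proof of Theorem 4.* For the first bound, we may assume $\zeta(g)\le1$, so that $n\ge d$. Apply Lemma 2 to the first term of (A.5), with $v=Cgd$ and $r=d/g$. Its expected norm is at most $C\zeta(g)$, and consequently $E\|U_n(xx^{\mathrm T})\|\le Cg$. By (A.1), the remaining terms contribute at most $C\sqrt{gd/n}$. Hence $E\|\Delta\|\le C\zeta(g)$. On $\{\|\Delta\|\le1/3\}$, Lemma 8 applies with $\eta\le3\|\Delta\|$. Markov's inequality handles the complement.

For the second bound, let $g'=\max(g,\|S\|)\le d$, and assume $\zeta(g')\le1$. Lemma 6 gives $\|Ebb^{\mathrm T}\|\le Cg'$. The same argument, applied to (A.4), yields $E\|\widehat S^{\mathcal E}-S\|\le C\zeta(g')$. When $\|\widehat S^{\mathcal E}-S\|\le\kappa/3$, Lemma 8 and (C1) give $\|\widehat M^{\mathcal E}-M\|\le C\|\widehat S^{\mathcal E}-S\|$. Markov's inequality again handles the complement. Finally, $\zeta(g')\le d/\sqrt n$, because $\log(ex)\le x$. □
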